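# An Online Teacher Can Be Exponentially Stronger Than Frozen Teachers in Mask-Reconstruction Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Mask-reconstruction pretraining (MRP) trains a student to predict targets from a masked input. The targets may be pixels, the outputs of a frozen teacher, or the outputs of an exponential moving average (EMA) of the student. We prove that this choice can decide whether a task is efficiently learnable. We construct multi-view data in dimension $d$ on which a two-layer convolutional ReLU network, trained from random initialization by SGD against its own EMA, captures the semantic feature of every class in polynomial time. One labeled image per class then gives exponentially small test error. On the same data and with the same masks, a learner that queries gradients against fixed targets stays at chance unless it uses $\exp(\Omega(d^{1/3}))$ queries, targets or inverse precision. This holds for every student architecture and every teacher chosen before training. Repeated distillation has an exact threshold: for any prescribed $L$ up to order $d^{1/6}$, there are such data on which $L$ successive frozen teachers fail and $L+1$ succeed.

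## 1 Introduction

An MRP method must choose what to reconstruct. MAE (He et al., 2022) uses pixels. MaskFeat (Wei et al., 2022) and BEiT (Bao et al., 2022) use a fixed feature map. In data2vec (Baevski et al., 2022) and I-JEPA (Assran et al., 2023), the targets come from an EMA of the student. This *online* teacher starts as a random network and has no source of knowledge besides the student, so it is not obvious that it adds anything. Experiments have also found frozen teachers to be competitive (Liu et al., 2022; Li et al., 2025).

Pan, Zhou and Yan (2023) compared a Teacher-Student framework with MAE on multi-view data. Their guarantees for the two are essentially the same, and they suggested that the analysis carries over to a fixed teacher. Their online teacher is the student multiplied by a gain above one, which depends on the number of patches per feature. If the teacher equals the student, their gradient formula only shrinks the kernels. This leaves two questions. Can a nonlinear network learn all semantic features from its actual EMA? Can it learn anything that frozen teachers cannot teach?

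**Contributions.** We answer both questions affirmatively on one family of distributions. Each class has a continuous path of views that leads through $L$ links from an easily detected feature to a hidden semantic feature.

First, we analyze the Teacher-Student loss of Pan et al. with an actual EMA teacher, ordinary ReLU, unit-norm kernels, and a mask that keeps one patch in each cell of the image. Every kernel travels the whole path of one class, and every class is reached (Theorem 1). A linear classifier built from $k$ labeled images then solves the $k$-class task (Theorem 2).

Second, we prove that a frozen teacher reveals at most one new link, whatever the student is. Every procedure with at most $L$ successive teachers therefore stays at chance, even with exponentially many, exponentially accurate gradient queries (Theorem 3). One more teacher suffices (Theorem 4). To our knowledge, this is the first superpolynomial separation between online and fixed targets, and the first strict hierarchy in the number of distillation stages.

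## 2 Related Works

**MRP approaches.** HuBERT (Hsu et al., 2021) and dBOT (Liu et al., 2022) lie between fixed and online targets. They train in a few stages and derive each teacher from the previous student. Li et al. (2025) use pixel reconstruction followed by one frozen-teacher stage. Theorems 3 and 4 concern this spectrum of methods. Our mask is the uniform sampling step of Li et al. (2022), which keeps one patch in every $2\times2$ cell.

**MRP analysis.** Pan et al. (2023) build on the multi-view model and the lottery-ticket analysis of Allen-Zhu and Li (2023). Most dynamical results on self-distillation concern linear networks (Tian et al., 2021; Littwin et al., 2024; De Melo Costa et al., 2026). Wen and Li (2022) treat a nonlinear network with two features. Medina Moreira et al. (2026) separate masked from unmasked linear reconstruction.

The closest work is Korchinski et al. (2026), who also argue that refreshed targets expose new features one level at a time. On a random grammar, they prove a sample bound for a clustering algorithm and compare it with the scaling of token prediction. That gap is polynomial in the input length, and their analysis of data2vec assumes that gradient descent extracts every detectable correlation. We prove convergence of SGD itself, together with an exponential lower bound that is independent of the architecture.

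**Techniques.** Progress through successively harder features is the idea behind staircase learning (Abbe et al., 2022). Our dynamics resembles slow feature analysis (Wiskott and Sejnowski, 2002) and mean shift (Fukunaga and Hostetler, 1975). We split SGD into drift and martingale terms as in Ben Arous et al. (2021). The lower bound uses statistical queries (Kearns, 1998), hidden non-Gaussian directions (Diakonikolas et al., 2017), and the near orthogonality of periodic ridge functions (Shamir, 2018). Revealing one random direction per round goes back to Nemirovski (1994). Here, however, the student is fully adaptive within a round, and only the teacher is fixed.

## 3 Problem Setup

We write $[k]=\{1,\dots,k\}$, $\sigma(z)=\max(z,0)$ and $\mathcal N=\mathcal N(0,I_d)$. The number of patches per cell is a fixed integer $C_p\ge2$. Positive constants $c,C$ and those hidden in $O,\Omega,\Theta$ depend only on $C_p$.

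### 3.1 Multi-View Data Distribution

There are $k\ge2$ classes. Class $i$ has features $v_{i,0},\dots,v_{i,L}\in\mathbb R^d$, where $L\ge1$, and all features are orthonormal. We call $v_{i,0}$ *coarse* and $v_{i,L}$ *semantic*.

The views of a class interpolate between its features. Let $e_0,\dots,e_L$ be the standard basis of $\mathbb R^{L+1}$. Let $\Gamma_0$ be the piecewise linear path with $\Gamma_0(l)=e_l$, continued linearly beyond its ends. Let $\Gamma$ be its convolution with the probability density proportional to $(1-16t^2)_+^2$. Parametrize $\Gamma(t)/\|\Gamma(t)\|$, $t\in[0,L]$, by arc length, and call the result $\gamma(s)$, $s\in[0,S]$. The path of class $i$ is
$$\gamma_i(s)=\sum_{l=0}^L\gamma(s)_l\,v_{i,l},\qquad \gamma_i(0)=v_{i,0},\quad \gamma_i(S)=v_{i,L}.$$

A view appears in a patch as a periodic modulation of Gaussian noise. For a frequency $a>0$ put
$$\psi_a(z)=\tfrac12\big(e^{-a^2/2}-\cos az\big).$$
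This function has Gaussian mean zero and satisfies $|\psi_a|\le1$. Fix a large frequency $\omega$ and set $\varepsilon=\omega^{-7}$.

**Definition 1 (Data).** A sample $(X,y)\sim\mathcal D$ has a uniform label $y\in[k]$. The image $X$ has $n$ cells of $C_p$ patches each, so it has $P=nC_p$ patches. Given $y$, the cells are generated independently as follows.

1. Draw $i\in[k]$ uniformly.
2. Choose a view $u$ and a frequency $a$.
   - With probability $\varepsilon$ the cell is *coarse*: $u=v_{i,0}$ and $a=1$.
   - With probability $\frac12-\varepsilon$ it is *intermediate*: $u=\gamma_i(s)$ and $a=\omega$, where $s\in[0,S]$ has density proportional to $S+s$.
   - With probability $\frac12$ it is *semantic*: $u=v_{i,L}$ and $a=\omega$.
3. Draw a sign $z\in\{\pm1\}$. In a semantic cell, $z=1$ if $i=y$, and $z$ has mean $-1/(k-1)$ if $i\ne y$. In other cells $z$ is uniform.
4. Draw the patches of the cell independently, with density $1+z\psi_a(\langle u,x\rangle)$ relative to $\mathcal N$.

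Only semantic cells depend on the label. After averaging over $y$ we have $\mathbb E[z\mid u,a]=0$, so every single patch has law $\mathcal N$.

### 3.2 Mask-Reconstruction Pretraining Framework

**Network Architectures.** The mask keeps one uniformly random patch in each cell, so the visible fraction is $\theta=1/C_p$. We write $X_{\rm vis}$ for the visible patches and their positions. The student has kernels $w_1,\dots,w_m$, and the teacher has kernels $\hat w_1,\dots,\hat w_m$. On a full image the student encoder outputs
$$h(X)=(h_r(X))_{r\in[m]},\qquad h_r(X)=\frac1P\sum_{p\in[P]}\sigma(\langle w_r,x_p\rangle).$$

**Pretraining.** As in Pan et al. (2023), the decoder multiplies the pooled visible activations by $1/\theta$. The loss is
$$\ell=\frac12\sum_{r\in[m]}\Big(\frac1P\sum_{p\in[P]}\sigma(\langle\hat w_r,x_p\rangle)-\frac1{\theta P}\sum_{p\text{ visible}}\sigma(\langle w_r,x_p\rangle)\Big)^2 .$$
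The initial kernels $w_r^{(0)}$ are independent uniform unit vectors, and $\hat w_r^{(0)}=w_r^{(0)}$. Each step uses one fresh unlabeled image:
$$w_r^{(t+1)}=\frac{w_r^{(t)}-\eta\nabla_{w_r}\ell}{\|w_r^{(t)}-\eta\nabla_{w_r}\ell\|},\qquad \hat w_r^{(t+1)}=\beta\hat w_r^{(t)}+(1-\beta)w_r^{(t+1)}.\tag{1}$$

**Downstream Classification.** We freeze the encoder and draw one image $X_i$ from each class $i$. The classifier is $X\mapsto\arg\min_i\|h(X)-h(X_i)\|$, which is a linear classifier on $h(X)$.

## 4 Main Results

All results use the following assumption.

**Assumption 1.** For a sufficiently large constant $C_0$,
$$\omega\ge C_0\max\{L,\sqrt{\log d}\},\qquad C_0k^3\omega^6\le n\le d/C_0,\qquad 8k\log(2kd)\le m\le d.$$

For fixed $k$ and large $d$, one can take $\omega=\Theta(d^{1/6})$ and any $L\le\omega/C_0$. This choice gives the rates in the abstract.

### 4.1 Feature Learning Process of Pretraining

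Let $i(r)=\arg\max_i|\langle w_r^{(0)},v_{i,0}\rangle|$ be the class that wins kernel $r$ at initialization.

**Theorem 1 (Feature learning).** There are constants $C_1,C_2$ with the following property. Let $\beta\in[0,1)$, $0<\eta\le(1-\beta)d^{-C_2}$ and $T=\lceil d^{C_1}/\eta\rceil$. For every choice of orthonormal features, with probability at least $1-1/d$:

(a) every kernel satisfies $\langle w_r^{(T)},v_{i(r),L}\rangle^2\ge1-O(\omega^{-2})$;

(b) every class equals $i(r)$ for at least $m/(2k)$ kernels $r$.

The same holds if the updates use population gradients with adversarial errors of norm at most $d^{-C_2}$.

The proof is in Appendix C. Each kernel ends at the semantic feature of one class and has correlation $O(1/\omega)$ with every other feature. In particular, it leaves the coarse feature that first attracted it.

### 4.2 Benefit on Downstream Tasks

**Theorem 2 (Test performance).** After the pretraining of Theorem 1, with probability at least $1-2/d$, the classifier built from one labeled image per class has test error at most $e^{-\omega^2}$.

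The proof is in Appendix D.

### 4.3 Limits of Frozen Teachers

We give the competing learner unlimited computation and restrict only its access to the data.

**Definition 2 (Staged learner).** An *$R$-stage learner* knows all parameters except the features. At the start of each stage it uses everything learned so far to choose a *teacher*, that is, arbitrary functions $g_1,\dots,g_M$ of $(X,y)$ and the mask, with values in $[-1,1]$. Put $g_0=1$. During the stage it adaptively asks for expectations of two kinds:

1. $\mathbb E[f(X_{\rm vis},y)\,g_j(X,y)]$, for any $|f|\le1$ and $0\le j\le M$;
2. $\mathbb E[q(X,y)]$, for any $|q|\le1$ with $\sum_{y}q(X,y)=0$ for all $X$.

Answers are accurate to within $\tau$. After at most $Q$ queries in total, the learner outputs an arbitrary classifier of full images.

For any student and decoder $f_\vartheta$, the gradient of the squared loss is $\mathbb E[(f_\vartheta-g)^\top\partial_\vartheta f_\vartheta]$, a sum of queries of the first kind. So is the gradient of cross-entropy against teacher tokens, and that of any supervised loss on masked images. The second kind adds all correlational label queries on full images. Functions of polynomial growth can be restricted to $\max_p\|x_p\|\le2\sqrt d$ and rescaled. Since each patch is Gaussian, this costs an additive $e^{-\Omega(d)}$ and a polynomial factor in $\tau$.

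Thus pixels, hand-designed features and random teachers each use one stage, and every re-distillation adds a stage. The population-gradient version of (1) is a staged learner with polynomial $R$, $M$, $Q$ and $1/\tau$.

**Theorem 3 ($L$ teachers fail).** Let the features be a uniformly random orthonormal system. Let $R\le L$ and $M,Q,1/\tau\le e^{\omega^2/20}$. For every $R$-stage learner there is a valid way to answer its queries such that
$$\mathbb E[\text{test accuracy}]\le\frac1k+e^{-\omega^2/10}.$$
If instead each answer is the exact expectation plus independent Gaussian noise of standard deviation $\varsigma$, the bound holds with the extra term $Qe^{-\omega^2/20}/\varsigma$.

**Theorem 4 ($L+1$ teachers succeed).** Suppose also that $\omega^2\ge C_0L\log d$. There is an $(L+1)$-stage learner with $M,Q=\mathrm{poly}(d)$ and $\tau=d^{-O(L)}$ whose test error is at most $e^{-\omega^2}$ with probability at least $1-1/d$, for all features and all valid answers.

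Both proofs are in Appendix E. The resources in Theorem 4 lie within the budget of Theorem 3, so the threshold is exact. For constant $L$, one extra stage lowers the cost from exponential to polynomial. For $L=\Theta(d^{1/6})$, a successful learner within this budget must replace its teacher $\Omega(d^{1/6})$ times. The EMA rule does so without knowing $L$ or the path.

**Discussion on Scope.** The distribution is designed to exhibit a separation, and we make no claim about natural images. The exponents $C_1,C_2$ are large and not optimized. The small step size keeps the teacher close to the student, so the benefit we prove comes from updating the teacher and not from averaging it.

Theorem 3 is a query lower bound and does not cover arbitrary algorithms with access to exact samples. It also needs the student to see at most one patch per cell. Such a restriction is necessary for a bound on all students, because unrestricted queries on two patches of a cell can simulate the online teacher.

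## 5 Conclusion

An EMA teacher can turn each small gain of the student into a target for the next gain. On multi-view data with a path of views, this takes a ReLU network from random initialization to every semantic feature in polynomial time. A frozen teacher supports progress along only one link of the path. The number of teacher updates is therefore a resource in MRP that student size and training time cannot replace at subexponential cost.

## A Outline of Appendix and Proof Overview

Appendix B shows that each kernel approximately follows gradient ascent on an explicit potential $U$. Appendix C analyzes this ascent in two stages. In the *initial stage*, the kernel approaches its winning coarse feature. In the *convergence stage*, it is drawn to the path of that class and moves along it, because later views are more frequent. The key fact is that, above a certain level, $U$ has no near-critical points away from the semantic features. Appendix D treats classification, and Appendix E treats frozen teachers.

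The constant $C_0$ is chosen last. Thus $\omega$, $\omega/L$ and $d$ are as large as needed, and $e^{-c\omega^2}$ is smaller than each fixed power of $1/d$ that we use.

## B Some Technical Results

### B.1 The path and the correlations

**Lemma B.1.** We have $S=\Theta(L)$, and there is a constant $A\ge1$ such that:

(a) $\gamma$ is $C^3$, with $\|\gamma''\|,\|\gamma'''\|\le A$, and it is a great-circle arc on $[0,1/A]$.

(b) Its coordinates are nonnegative, and $\langle\gamma(s),\gamma(s')\rangle\le1-\min\{|s-s'|^2,1\}/A$.

(c) If $\gamma(s)\notin\mathrm{span}(e_0,\dots,e_l)$, then its projection on $\mathrm{span}(e_0,\dots,e_{l-1})$ has norm at most $1/2$.

(d) For $l\in[L]$, let $s_l$ be the last $s$ with $\gamma(s)\in\mathrm{span}(e_0,\dots,e_{l-1})$. Then $\gamma(s)_l\ge(s-s_l)^4/A$ for $0\le s-s_l\le1/A$.

*Proof.* The smoothing density is $C^1$, so $\Gamma$ is $C^3$. It agrees with $\Gamma_0$ on $[0,\frac34]$ and $[L-\frac34,L]$. On $[0,L]$ it is a probability vector with at most three nonzero entries, and $\sum_l l\,\Gamma(t)_l=t$. Hence $\Gamma/\|\Gamma\|$ is injective and has nonzero derivative. Points with $|t-t'|\ge3$ have disjoint supports. Up to a shift of coordinates, there are only finitely many pieces of bounded length with integer endpoints, independently of $L$. Compactness now gives $S=\Theta(L)$, (a) and (b).

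In (c) we may assume $l\ge1$. The hypothesis forces $t>l-\frac14$, where the coordinates of $\Gamma(t)$ below $l$ sum to at most $\frac14$. Their squared norm is then at most $\frac1{16}$, while that of the other coordinates is at least $\frac13(\frac34)^2=\frac3{16}$.

For (d), we have $\Gamma(t)_1=t$ near $0$. For $l\ge2$, the point $s_l$ corresponds to $t=l-\frac54$. Just after it, $\Gamma(t)_l$ is the second antiderivative of the smoothing density, which is $\Theta((t-l+\frac54)^4)$. ∎

For standard Gaussians $Z,Z'$ with correlation $\rho$, define
$$\chi_a(\rho)=\mathbb E[\sigma(Z)\psi_a(Z')],\qquad F=\chi_\omega^2,\qquad F_1=\chi_1^2 .$$

**Lemma B.2.** The function $\chi_a$ is a power series in $\rho^2$ with no constant term and with all other coefficients positive. On $[-1,1]$ we have $F''=O(1)$. For $\rho\in[\frac12,1]$,
$$F(\rho)=\Theta\big(\omega^{-4}e^{-\omega^2(1-\rho^2)}\big),\qquad F'(\rho)=\Theta\big(\omega^2F(\rho)\big).\tag{2}$$
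For $|\rho|\le\frac12$, both $F$ and $|F'|$ are $O(e^{-3\omega^2/4})$.

*Proof.* Gaussian integration by parts gives $\chi_a'=\mathbb E[\sigma'(Z)\psi_a'(Z')]$, so $\chi_a(0)=\chi_a'(0)=0$. A second integration by parts gives
$$\chi_a''(\rho)=\frac{\mathbb E[\psi_a''(Z')\mid Z=0]}{\sqrt{2\pi}}=\frac{a^2}{2\sqrt{2\pi}}\,e^{-a^2(1-\rho^2)/2}.$$
This proves the first claim. For $\rho\ge\frac12$ and $0\le t\le\rho$, the ratio $\chi_\omega''(t)/\chi_\omega''(\rho)$ lies between $e^{-\omega^2(\rho-t)}$ and $e^{-\omega^2(\rho-t)/4}$. Integrating gives $\chi_\omega'(\rho)=\Theta(\omega^{-2}\chi_\omega''(\rho))$ and $\chi_\omega(\rho)=\Theta(\omega^{-4}\chi_\omega''(\rho))$, which yields (2). The other claims follow from monotonicity in $|\rho|$. ∎

### B.2 Gradients and their approximations

Let $\mu(s)=(1-2\varepsilon)(S+s)/(3S^2)$, so that $\mu=\Theta(1/L)$ and $\mu'=\Theta(1/L^2)$. Let $\nu$ be the measure on $[0,S]$ with density $\mu$ and an additional atom of mass $\frac12$ at $S$. Define
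$$U=\varepsilon U_0+U_1,\qquad U_0(w)=\sum_iF_1(\langle w,v_{i,0}\rangle),\qquad U_1(w)=\sum_i\int F(\langle w,\gamma_i(s)\rangle)\,\nu(ds).$$
Different classes occupy orthogonal subspaces. By Lemma B.2, the functions $U_0,U_1$, their gradients and their Hessians therefore have norm $O(1)$ on the unit ball.

We consider one kernel and drop its index. Write $\bar\nabla=(I-ww^\top)\nabla$ for the spherical gradient and $G(w,\hat w)=-\nabla_w\ell$.

**Lemma B.3.** For unit $w$, we have $(I-ww^\top)\,\mathbb E\,G(w,w)=\kappa\bar\nabla U(w)$, where $\kappa=(1-\theta)/(2nk)$.

*Proof.* Let $x_j$ be the visible patch of cell $j$. Let $r_j$ be the average activation in that cell minus the activation of $x_j$. Then
$$G(w,w)=n^{-2}\sum_{j,j'}r_j\,\sigma'(\langle w,x_{j'}\rangle)\,x_{j'}.$$
Given $y$, the cells are independent and $r_j$ has mean zero. So only the terms $j=j'$ contribute. For two distinct patches $x,x'$ of one cell,
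$$\mathbb E\,G(w,w)=\frac{1-\theta}{n}\,\mathbb E\big[(\sigma(\langle w,x'\rangle)-\sigma(\langle w,x\rangle))\,\sigma'(\langle w,x\rangle)\,x\big].$$
The subtracted expectation equals $w/2$, since $x\sim\mathcal N$. By symmetry, the other equals $\frac12\nabla_w\mathbb E[\sigma(\langle w,x\rangle)\sigma(\langle w,x'\rangle)]$. On the sphere,
$$\mathbb E[\sigma(\langle w,x\rangle)\sigma(\langle w,x'\rangle)]=\mathbb E\Big(\frac1{\sqrt{2\pi}}+z\chi_a(\langle w,u\rangle)\Big)^2=\frac1{2\pi}+\frac{U(w)}k .\qquad∎$$

From now on $C_1=34$, $C_2=80$ and $\zeta=d^{-13}$. We write $w_t$ for $w^{(t)}$.

**Lemma B.4.** Fix $w_0$ and a function $H$ whose gradient and Hessian are $O(1)$ on the unit ball. With probability $1-O(d^{-9})$, every step has length at most $\frac12$, and for all $t\le t'\le T$,
$$\Big|H(w_{t'})-H(w_t)-\eta\kappa\sum_{j=t}^{t'-1}\langle\nabla H(w_j),\bar\nabla U(w_j)\rangle\Big|\le\zeta .$$

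*Proof.* Let $N_t=2\theta^{-2}P^{-1}\sum_p\|x_p\|^2$ for the image used at step $t$. It is independent of the past, and $\mathbb EN_t^2=O(d^2)$. Since $\|\hat w_t\|\le1$,
$$\|G(w_t,\hat w_t)\|\le N_t,\qquad\|G(w_t,\hat w_t)-G(w_t,w_t)\|\le N_t\|w_t-\hat w_t\|.$$
Normalization gives $\|w_{t+1}-w_t\|\le2\eta N_t$ and
$$w_{t+1}-w_t=\eta(I-w_tw_t^\top)G(w_t,\hat w_t)+O(\eta^2N_t^2).$$
The lag satisfies $w_{t+1}-\hat w_{t+1}=\beta(w_t-\hat w_t)+\beta(w_{t+1}-w_t)$. Hence $\mathbb E\|w_t-\hat w_t\|=O(\eta d/(1-\beta))$.

By Taylor's formula and Lemma B.3, each increment of $H$ is the stated drift plus two terms. One is a martingale difference with second moment $O(\eta^2d^2)$. The other has expected absolute value $O(\eta^2d^2/(1-\beta))$. By Doob's inequality, the expected maximum of the accumulated error is
$$O\Big(\eta d\sqrt T+\frac{\eta^2d^2T}{1-\beta}\Big)=O(d^{-22}).$$
Markov's inequality gives the estimate. Some step is longer than $\frac12$ with probability only $O(T\eta^2d^2)=O(d^{-44})$.

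For population gradients, replace $N_t$ by $O(d)$. There is no martingale term, and the adversarial errors add $O(\eta Td^{-80})$. ∎

## C Proof of Theorem 1

### C.1 The landscape

Let $D=D(w)$ be the distance from $w$ to the union of the paths $\pm\gamma_i$. Put $r_1=1/(4A)$ and $r_0=r_1^2/(2A)$.

**Lemma C.1.** There is a constant $\delta>0$ such that every unit $w$ with $U(w)\ge(1-\delta)\varepsilon F_1(1)$ has the following properties, where $i$ is the class of the nearest path.

(a) $D\le r_0$.

(b) Either $w$ is within $2/\omega$ of $\pm v_{i,L}$, or $\|\bar\nabla U(w)\|\ge\omega^{-9}$.

(c) $U(w)=\frac12F(\langle w,v_{i,L}\rangle)+O(\omega^{-5})$.

*Proof.* Write $\alpha_j=\langle w,v_{j,0}\rangle$. The power series of $F_1$ gives $F_1(\rho)\le F_1(1)\rho^4$, so
$$U_0(w)\le F_1(1)\max_j\alpha_j^2.\tag{3}$$
If $D>r_0$, then $U_1=O(ke^{-c\omega^2})$ and $\max_j|\alpha_j|\le1-r_0^2/2$. For small $\delta$ this contradicts the hypothesis, which proves (a).

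**Localization.** Since $U$ is even, we may assume that a nearest point is $\gamma_i(s_*)$. We abbreviate $\gamma_i$ to $\gamma$ and set
$$\rho(s)=\langle w,\gamma(s)\rangle,\qquad\rho_*=\rho(s_*)=1-D^2/2,\qquad b=s-s_*.$$
Maximality gives $\rho'(s_*)\,b\le0$ for all $s\in[0,S]$. As $\langle\gamma,\gamma''\rangle=-1$, we have $|\rho''(s)+1|\le A(D+|b|)$. Therefore, for $|b|\le r_1$,
$$\rho(s)\le\rho_*-\tfrac12b^2+O\big((D+|b|)b^2\big),\qquad \tfrac12\le\rho(s)\le1-\tfrac14b^2.\tag{4}$$
For $|b|\ge r_1$, Lemma B.1(b) gives $|\rho(s)|\le1-r_0$. Views of other classes have correlation at most $D$ with $w$.

Let $J=\{s\in[0,S]:|b|\le\omega^{-3/4}\}$. By Lemma B.2, the other classes and the points outside $J$ contribute $O(e^{-\sqrt\omega/4}+ke^{-c\omega^2})\le\omega^{-20}$ to $U_1$ and to its gradient. By (2) and (4), $\int_J\mu F(\rho)\,ds=O(\omega^{-5})$. This proves (c).

For (b), assume $\|w-v_{i,L}\|>2/\omega$. We find a tangent direction $\xi$ in which $U$ increases.

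**Case 1: $D\ge1/\omega$.** We move toward the path. Take $\xi=\gamma(s_*)-\rho_*w$, so that $\|\xi\|\le D$. For $s\in J$, the bound $\langle\gamma(s),\gamma(s_*)\rangle\ge1-b^2/2$ and (4) give
$$\langle\gamma(s),\xi\rangle\ge1-\rho_*^2-O\big((D+|b|)b^2\big)\ge D^2/4.$$
The last step uses $(D+|b|)b^2\le2\omega^{-1/4}D^2$. By (2),
$$\langle\nabla U_1,\xi\rangle\ge c\,\omega^2D^2U_1-O(\omega^{-18}).\tag{5}$$

Suppose first that $U_1\ge\delta\varepsilon F_1(1)$. Then (5) is at least $c\delta\omega\varepsilon D$, whereas $\varepsilon\langle\nabla U_0,\xi\rangle=O(\varepsilon D)$. So $\|\bar\nabla U\|\ge\varepsilon$.

Otherwise (3) gives $\max_j\alpha_j^2\ge1-2\delta$, so $w$ is within $2\sqrt\delta$ of some $\pm v_{j,0}$. In particular $D\le2\sqrt\delta$. For small $\delta$, Lemma B.1(b) shows that this point is $v_{i,0}$ and that $s_*=O(\sqrt\delta)$ lies in the great-circle part. Thus $v_{i,0}=\cos s_*\,\gamma(s_*)-\sin s_*\,\gamma'(s_*)$. Either $s_*=0$ or $\rho'(s_*)=0$, and in both cases $\langle v_{i,0},\xi\rangle=(1-\rho_*^2)\cos s_*$. Since $\sum_{j\ne i}\alpha_j^2\le D^2$,
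$$\langle\nabla U_0,\xi\rangle=F_1'(\alpha_i)(1-\rho_*^2)\cos s_*-\rho_*\sum_{j\ne i}\alpha_jF_1'(\alpha_j)\ge cD^2-O(D^4).$$
For small $\delta$, this and (5) give $\|\bar\nabla U\|\ge c\varepsilon D\ge\omega^{-9}$.

**Case 2: $D<1/\omega$.** We move along the path. Now $S-s_*>1/\omega$. For $0\le b\le1/\omega$ we have $1-\rho(s)^2\le4/\omega^2$, and hence
$$F(\rho(s))\ge c\omega^{-4},\qquad F'(\rho(s))\ge c\omega^{-2}.\tag{6}$$

If $s_*=0$, take $\xi=\gamma'(0)-\rho'(0)w$, which has norm at most one. As $\rho'(0)\le0$, we have $\langle\gamma(s),\xi\rangle\ge\sin s$ on $J$. Then (6) gives $\langle\nabla U,\xi\rangle\ge cL^{-1}\omega^{-4}-O(\varepsilon)\ge\omega^{-9}$.

If $s_*>0$, take the unit vector $\xi=\gamma'(s_*)$, which is orthogonal to $w$. Put
$$\phi=-\rho''(s_*)\in[\tfrac12,2],\qquad\mathcal E(s)=\phi\langle\gamma(s),\xi\rangle+\rho'(s).$$
Then $\mathcal E(s_*)=\mathcal E'(s_*)=0$. A unit-speed spherical curve satisfies $\langle\gamma',\gamma''\rangle=\langle\gamma,\gamma'''\rangle=0$, so
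$$\mathcal E''(s)=\phi\langle\gamma''(s),\xi-\gamma'(s)\rangle+\langle w-\gamma(s),\gamma'''(s)\rangle=O(D+|b|).$$
Hence $\mathcal E(s)=O((D+|b|)b^2)$. Write $J=[s_-,s_+]$. Integration by parts gives
$$\phi\int_J\mu F'(\rho)\langle\gamma,\xi\rangle\,ds=\int_J\mu'F(\rho)\,ds+\int_J\mu F'(\rho)\,\mathcal E\,ds-\Big[\mu F(\rho)\Big]_{s_-}^{s_+}.$$
By (6), the first integral on the right is at least $cL^{-2}\omega^{-5}$. By (2) and (4), the second is at most
$$O(L^{-1}\omega^{-2})\int_{\mathbb R} e^{-\omega^2b^2/4}(\omega^{-1}+|b|)\,b^2\,db=O(L^{-1}\omega^{-6})$$
in absolute value.

The boundary term at $s_-$ is nonnegative. If $s_+<S$, the term at $s_+$ is $O(\omega^{-20})$. If $s_+=S$, the atom of $\nu$ cancels the loss, because it adds
$$\tfrac\phi2F'(\rho(S))\langle\gamma(S),\xi\rangle\ge c\,\omega^2(S-s_*)F(\rho(S))\ge\mu(S)F(\rho(S)).$$
Altogether, since $\omega\ge C_0L$,
$$\langle\nabla U,\xi\rangle\ge cL^{-2}\omega^{-5}-O(L^{-1}\omega^{-6})-O(\omega^{-7})\ge\omega^{-9}.\qquad∎$$

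### C.2 Initialization

Let $\Pi$ project on the span of all $v_{i,l}$ with $l\ge1$. Fix a constant $\delta'\in(0,0.01)$ with $F_1(\sqrt{1-\delta'})\ge(1-\delta/2)F_1(1)$. Consider one kernel, and relabel the classes so that its winner is class $1$.

For a fixed unit vector $v$ we have $\Pr(|\langle w_0,v\rangle|\le d^{-6})=O(d^{-5.5})$. Apply this to all the vectors $(v_{i,0}\pm v_{j,0})/\sqrt2$. Also, $\|\Pi w_0\|^2$ has mean $kL/d$ and concentrates on the sphere. With probability $1-O(d^{-2})$, every kernel therefore starts with
$$\alpha_1^2-\alpha_j^2\ge d^{-12}\quad(j\ne1),\qquad\|\Pi w\|^2\le\delta'/4.\tag{7}$$

The winners are independent and uniform. By the Chernoff bound, part (b) of the theorem fails with probability at most $ke^{-m/(8k)}\le1/(2d)$.

Apply Lemma B.4 to each kernel and to the functions $U$, $\alpha_1^2$, $\alpha_1^2-\alpha_j^2$ and $\|\Pi w\|^2$. All these events hold together with probability at least $1-1/d$. The rest of the proof is deterministic.

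### C.3 Initial stage

Let $t_1$ be the first time at which $\alpha_1^2\ge1-\delta'$. We claim that, up to time $\min(t_1,T)$,
$$\alpha_1^2-\alpha_j^2\ge\tfrac12d^{-12}\quad(j\ne1),\qquad\|\Pi w\|^2\le\delta'/2.\tag{8}$$

Suppose (8) holds at some time before $t_1$. Then $\langle w,\gamma_i(s)\rangle^2\le\alpha_i^2+\|\Pi w\|^2\le1-\delta'/2$ for all $i,s$. So $\|\nabla U_1\|=O(ke^{-c\omega^2})$, and the total drift caused by $U_1$ over all such times is at most $\zeta$.

For $U_0$, put $a_j=F_1'(\alpha_j)/\alpha_j\ge0$ and $B=\sum_ja_j\alpha_j^2$. The power series of $F_1$ gives $a_1\ge c\alpha_1^2$ and $a_1-a_j\ge c(\alpha_1^2-\alpha_j^2)$. Hence
$$a_1-B=a_1\Big(1-\sum_j\alpha_j^2\Big)+\sum_{j\ne1}(a_1-a_j)\alpha_j^2\ge c\,d^{-12}(1-\alpha_1^2).$$
Direct differentiation now gives
$$\begin{aligned}
\langle\nabla\alpha_1^2,\bar\nabla U_0\rangle&=2\alpha_1^2(a_1-B)\ge c\,d^{-24},\\
\langle\nabla(\alpha_1^2-\alpha_j^2),\bar\nabla U_0\rangle&=2(\alpha_1^2-\alpha_j^2)(a_1-B)+2\alpha_j^2(a_1-a_j)\ge0,\\
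\langle\nabla\|\Pi w\|^2,\bar\nabla U_0\rangle&=-2B\|\Pi w\|^2\le0.
\end{aligned}$$
By Lemma B.4 and the last two lines, the bounds in (7) deteriorate by at most $2\zeta$ in total. This proves (8) by induction. By the first line, $\alpha_1^2$ has drift at least $c\eta\kappa\varepsilon d^{-24}\ge c\eta d^{-33}$ per step. Since $\eta T\ge d^{34}$, we get $t_1\le T/2$.

### C.4 Convergence stage

Lemma B.4 with $H=U$ gives
$$U(w_{t'})\ge U(w_t)+\eta\kappa\sum_{j=t}^{t'-1}\|\bar\nabla U(w_j)\|^2-\zeta.\tag{9}$$
At time $t_1$ we have $U\ge(1-\delta/2)\varepsilon F_1(1)$. So Lemma C.1 applies at every time in $[t_1,T]$, and the kernel stays within $r_0$ of the paths. Paths of different classes are $\sqrt2$ apart, and steps have length at most $\frac12$. The nearest class therefore remains class $1$.

While the kernel is farther than $2/\omega$ from $\pm v_{1,L}$, each step adds at least $\eta\kappa\omega^{-18}\ge c\eta d^{-20}$ to the right side of (9). As $U=O(1)$, the kernel comes within $2/\omega$ of $\pm v_{1,L}$ at some time in $[t_1,T]$. At that time $U\ge c\omega^{-4}$ by (2), so $U(w_T)\ge c\omega^{-4}-\zeta$ by (9). Lemma C.1(c) gives $F(\langle w_T,v_{1,L}\rangle)=\Omega(\omega^{-4})$. By Lemma B.2, this means $1-\langle w_T,v_{1,L}\rangle^2=O(\omega^{-2})$. ∎

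## D Test Performance on Downstream Classification Tasks

*Proof of Theorem 2.* Fix kernels that satisfy Theorem 1, and let $\bar h_y=\mathbb E[h(X)\mid y]$. Definition 1 gives
$$(\bar h_y)_r=\frac1{\sqrt{2\pi}}+\frac1{2(k-1)}\Big(\chi_\omega(\langle w_r,v_{y,L}\rangle)-\frac1k\sum_i\chi_\omega(\langle w_r,v_{i,L}\rangle)\Big).$$
If $i(r)=y\ne y'$, then Theorem 1(a) and Lemma B.2 give $(\bar h_y-\bar h_{y'})_r\ge\Delta:=c/(k\omega^2)$. By Theorem 1(b),
$$\|\bar h_y-\bar h_{y'}\|\ge\Delta\sqrt{m/(2k)}.$$

Given $y$, each patch has density at most $2$ relative to $\mathcal N$. So $h_r(X)$ is an average of $n$ independent $O(1)$-subgaussian variables, one per cell. Call an image of class $y$ *typical* if $\|h(X)-\bar h_y\|_\infty\le\Delta/(6\sqrt k)$. An image fails to be typical with probability at most $2m\exp(-cn\Delta^2/k)\le e^{-2\omega^2}$.

All $k$ labeled images are thus typical with probability at least $1-1/d$. In that case, a typical test image is within $\frac13\Delta\sqrt{m/k}$ of the labeled image of its own class in feature space. Its distance from each of the others is at least $(\frac1{\sqrt2}-\frac13)\Delta\sqrt{m/k}$, which is larger. ∎

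## E Frozen Teachers

Let $E_l$ be the span of all $v_{i,l'}$ with $l'\le l$, and let $\mathcal F_l$ be the $\sigma$-algebra generated by these vectors. Both are trivial for $l=-1$. Put $\lambda=e^{-\omega^2/4}$.

### E.1 Erasing a patch

To *erase* a patch is to replace it by an independent sample from $\mathcal N$.

**Lemma E.1.** Let the features be uniformly random. Fix $i,s,l$ such that $u=\gamma_i(s)$ has projection of norm at most $\frac12$ on $E_l$. Fix a patch $p$, and let $g$ be an $\mathcal F_l$-measurable function from images to $[-1,1]$. There is a random variable $Z\ge0$, determined by the features, with $\mathbb EZ\le2\lambda$ and the following property.

Suppose the patches are independent, each with density at most $2$ relative to $\mathcal N$, and patch $p$ has density $1\pm\psi_\omega(\langle u,\cdot\rangle)$. Then erasing patch $p$ changes $\mathbb E[fg]$ by at most $Z$, for every $|f|\le1$ that does not depend on $x_p$. Here $f$ and the other densities may depend on all the features.

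*Proof.* Condition on $\mathcal F_l$, and write $\psi_u=\psi_\omega(\langle u,\cdot\rangle)$. The component of $u$ in $E_l^\perp$ has a uniform direction, and $\dim E_l^\perp\ge d/2$. For an independent copy $u'$, the spherical cap bound gives
$$\Pr\big(|\langle u,u'\rangle|>\tfrac12\big)\le2e^{-d/64}.$$
In $L^2(\mathcal N)$ we have
$$\langle\psi_u,\psi_{u'}\rangle=\tfrac14e^{-\omega^2}\big(\cosh(\omega^2\langle u,u'\rangle)-1\big).$$
This is always at most $1$, and it is at most $\lambda^2/4$ when $|\langle u,u'\rangle|\le\frac12$.

Fix $\varphi:\mathbb R^d\to[-1,1]$, and suppose the event $\mathcal A=\{\langle\varphi,\psi_u\rangle>\lambda\}$ has probability $\pi>0$. By Cauchy–Schwarz,
$$\lambda^2\le\big\|\mathbb E[\psi_u\mid\mathcal A]\big\|^2\le\lambda^2/4+2e^{-d/64}/\pi^2.$$
The same argument applies to $-\varphi$, so
$$\Pr\big(|\langle\varphi,\psi_u\rangle|>\lambda\big)\le4\lambda^{-1}e^{-d/128}\le e^{-d/200}.\tag{10}$$

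Let $x_{-p}$ denote the other patches, and define
$$Z=\lambda+2^P\,\mathcal N^{\otimes(P-1)}\big\{x_{-p}:|\langle g(\cdot,x_{-p}),\psi_u\rangle|>\lambda\big\}.$$
By (10) and Fubini's theorem, $\mathbb EZ\le\lambda+2^Pe^{-d/200}\le2\lambda$. Erasure changes $\mathbb E[fg]$ by at most $\mathbb E|\langle g(\cdot,x_{-p}),\psi_u\rangle|$. This is at most $Z$, because $x_{-p}$ has density at most $2^P$. ∎

### E.2 Proof of Theorem 3

Fix the learner's random bits, and number the stages $l=0,\dots,R-1$. In stage $l$, call a cell *hidden* if its view lies outside $E_l$. Coarse cells are never hidden. Semantic cells always are, since $l\le L-1$. Let $\mathcal D_l$ be obtained from $\mathcal D$ by erasing all patches of hidden cells. This law is $\mathcal F_l$-measurable, and under it $y$ is independent of $X$.

Consider the *ideal run*, in which stage $l$ is answered with exact expectations under $\mathcal D_l$. By induction, the teacher of stage $l$ is $\mathcal F_{l-1}$-measurable and its queries are $\mathcal F_l$-measurable. We show that the ideal answers are valid for $\mathcal D$ with high probability.

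The *description* of a sample consists of $y$, the mask, and the index $i$, type, parameter $s$ and sign $z$ of each cell. It is independent of the features and determines which cells are hidden. Given the description and the features, the patches are independent with densities at most $2$. We apply Lemma E.1 for each description and then average over descriptions.

**Queries of the first kind.** For a query $fg_j$, we pass from $\mathcal D$ to $\mathcal D_l$ in three steps.

1. *Erase the masked patches of hidden cells.* By Lemma B.1(c), their views have projection at most $\frac12$ on $E_{l-1}$. The function $g_j$ is $\mathcal F_{l-1}$-measurable, and $f$ does not depend on these patches. So the total change is at most a variable $Z_{l,j}$ with mean at most $2P\lambda$. The same variable works for all $f$.

2. *Erase the visible patches of semantic cells.* Their views are orthogonal to $E_l$, and the product $fg_j$ is $\mathcal F_l$-measurable. Apply the lemma to this product. The change has mean at most $2P\lambda$.

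3. *Erase the visible patches of hidden intermediate cells.* After step 1, such a patch is the only one that depends on the sign of its cell. That sign is uniform and independent of everything else, so averaging over it already makes the patch Gaussian. This step changes nothing.

**Queries of the second kind.** The ideal answer is $0$. Erase all patches of semantic cells, applying the lemma to the $\mathcal F_l$-measurable function $q$. The change has mean at most $2P\lambda$. Afterwards $y$ is independent of $X$, so the expectation of $q$ is $0$.

**Conclusion.** By Markov's inequality and a union bound over teacher outputs and queries, all these errors are at most $\tau/2$ except with probability
$$\frac{4P\lambda\,\big(R(M+1)+Q\big)}{\tau}=O\big(d^2e^{-3\omega^2/20}\big).\tag{11}$$
Let the oracle give the ideal answer when it is valid, and the exact answer otherwise. Outside the event bounded in (11), the actual run equals the ideal run.

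The ideal classifier $\hat y$ is $\mathcal F_{L-1}$-measurable. Its accuracy minus $1/k$ is the expectation of $\mathbf 1\{\hat y(X)=y\}-1/k$, a function of the second kind. So its expected accuracy is at most $1/k+2P\lambda$. Adding (11) proves the first claim.

For Gaussian noise, take $\tau=e^{-\omega^2/20}$, and apply the first claim to the learner that adds the noise to the oracle's answers itself. Two Gaussians with standard deviation $\varsigma$ and means within $\tau$ have total variation distance at most $\tau/\varsigma$. Coupling the answers one at a time proves the second claim. ∎

### E.3 Proof of Theorem 4

**Stage 0.** Let $x$ be the visible patch of the first cell and $x'$ a masked patch of that cell. Use the teacher $\sigma(\langle\hat w,x'\rangle)$ with a uniform unit vector $\hat w$, and query the entries of $xx^\top-I$. Gaussian integration by parts gives
$$\mathbb E_{\mathcal N}[(xx^\top-I)\psi_a(\langle u,x\rangle)]=\tfrac12a^2e^{-a^2/2}uu^\top.$$
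Hence
$$\mathbb E\big[\sigma(\langle\hat w,x'\rangle)(xx^\top-I)\big]=\frac{\varepsilon e^{-1/2}}{2k}\sum_i\chi_1(\langle\hat w,v_{i,0}\rangle)\,v_{i,0}v_{i,0}^\top+O(\omega^2e^{-\omega^2/2}).$$

By the anticoncentration bound of Appendix C.2, with probability at least $1-1/d$, the numbers $\langle\hat w,v_{i,0}\rangle^2$ differ from each other and from $0$ by at least $d^{-12}$. By Lemma B.2, the $k$ positive eigenvalues of the main term then have gaps $d^{-O(1)}$. The top eigenvectors of the queried matrix recover the $v_{i,0}$, up to signs and order, with error $d^{O(1)}(\tau+e^{-\omega^2/2})$. Negating all features of one class leaves $\mathcal D$ unchanged, so we may take the signs to be positive.

**Stage $l\in[L]$.** Suppose first that the features of levels below $l$ are known exactly. For each $i$, freeze a teacher kernel at $w=\gamma_i(s_l)\in E_{l-1}$. By Lemma B.3, queries of the first kind give $\bar\nabla U(w)$. Since $F'(0)=0$, its component orthogonal to $E_{l-1}$ is
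$$\sum_{l'\ge l}v_{i,l'}\int F'(\langle w,\gamma_i(s)\rangle)\,\gamma(s)_{l'}\,\nu(ds).$$
By Lemmas B.1(c) and B.2, the terms with $l'>l$ have total norm $O(e^{-3\omega^2/4})$. For $l'=l$ the integrand is nonnegative. By Lemma B.1(d) and (2), the interval $[s_l,s_l+1/\omega]$ contributes at least $cL^{-1}\omega^{-7}$. Normalizing this component therefore recovers $v_{i,l}$ with error $d^{O(1)}(\tau+e^{-\omega^2/2})$.

In fact the earlier features are only known approximately. The Hessian of $U$ is bounded and the vector we normalize has length at least $d^{-O(1)}$, so each stage multiplies the existing error by at most $d^{O(1)}$. The final error is $d^{O(L)}(\tau+e^{-\omega^2/2})$. This is at most $1/d$ for a suitable $\tau=d^{-O(L)}$, since $\omega^2\ge C_0L\log d$.

**Classification.** Use the $k$ recovered semantic features as kernels. The class means $\bar h_y$ can be computed from one visible patch and the label, so they are available in the last stage through queries with $g_0=1$. Classify by the nearest estimated mean. The argument of Appendix D, with $m=k$, gives test error at most $e^{-\omega^2}$. ∎
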